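# HoloGpt: Complete Verification of Smooth Transformers with a Depth-Independent Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract domains can now bound the outputs of standard GPT-2 models, but their precision decays with depth. Complete verifiers avoid this loss at a cost exponential in the input dimension or the number of neurons. We introduce HoloGpt, a randomized verifier for networks with analytic layers, including softmax attention, LayerNorm and GELU. It computes the maximum of the unmodified network over a convex input set of any radius $R$, up to an error $\eta$. It uses the memory of one forward pass and time $\mathrm{poly}(\text{size})\cdot 2^{\tilde O(\rho^4/\eta^2)}$, where $\rho=\max\{1,R/\sigma\}$ and $\sigma$ is the per-coordinate level of complex noise that the network tolerates. The exponent contains no other dependence on depth, width or context length. The verifier checks tolerance itself, so its error probability is small on every network. We prove that the powers $4$ and $2$ are optimal under the randomized Exponential Time Hypothesis, and that a deterministic version would derandomize identity testing of formulas. For random residual GELU networks, $\sigma$ decreases only logarithmically with size.

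## 1 Introduction

Neural network verification asks for a guarantee that holds at every input of a specified set. For transformers, the main tools propagate zonotopes or linear bounds through the layers [1–3]. ZonoGpt, by Duong, Le and Nguyen [4], brought this approach to GPT-2 Medium with memory independent of depth. Its precision still falls with depth. It verifies 126 of 180 vision instances at two blocks of that model, and 9 of 180 at 24 blocks.

This leaves a basic question open. Must a verifier pay for depth, either in precision or in exponential time? Branch-and-bound restores precision, but its search tree can grow exponentially with the number of split variables [5]. Randomized smoothing is insensitive to depth, but it certifies a different classifier [6]. Appendix B discusses these approaches further.

In this paper, we give a complete verifier whose exponent depends on one behavioral parameter of the network. Every layer of GPT-2 extends holomorphically to inputs with small imaginary parts. Suppose that complex noise of level $\sigma$ rarely drives a hidden value near a singularity. We show that the network is then almost exactly the Gaussian smoothing of a bounded function that we can sample. This holds across the whole input set, even where neurons switch on or attention moves between tokens. We then maximize any such smoothed function by a search whose branching does not depend on the dimension. The same search checks the assumption about noise.

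**Contributions.**

1. A verifier that is sound for every guarded analytic network and $\eta$-complete for every tolerant one. It uses $\mathrm{poly}(n,L)\cdot2^{\tilde O(\rho^4/\eta^2)}$ forward passes for $n$ inputs and $L$ stages (Theorem 1).
2. Conditional lower bounds that match both powers in the exponent, already for one GELU layer and $\ell_\infty$ inputs (Theorem 3), and a barrier to removing randomness (Theorem 4).
3. Bounds on $\sigma$ for transformers in terms of neuron gradients (Theorem 5), and for random residual GELU networks (Theorem 6).

These are complexity results. The constants are too large for direct use, and we have not measured the tolerance of trained models.

## 2 Background

**Neural Network Verification.** We are given $f:\mathbb R^n\to\mathbb R$ and a compact convex set $X$. The set contains a point $x_0$ and lies within Euclidean distance $R$ of it. An $\ell_\infty$ box of radius $r$ has $R=r\sqrt n$. The property to verify is $f\le0$ on $X$.

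An *$\eta$-complete* verifier returns $\hat x\in X$ with $f(\hat x)\ge\max_Xf-\eta$. If $f(\hat x)>0$, this is a counterexample. If $f(\hat x)\le-\eta$, the property holds. Otherwise the maximum is within $\eta$ of zero.

Our upper bounds assume exact arithmetic, elementary functions, Gaussian sampling, and Euclidean projection onto $X$. For a box, projection is clipping.

**Plurisubharmonic Functions.** A continuous real function on $\mathbb C^k$ is *plurisubharmonic* if it is subharmonic on every complex line. Convex functions and real parts of holomorphic functions qualify, as do finite sums and maxima of plurisubharmonic functions. Composing such a function with a holomorphic curve gives a subharmonic function.

**Gaussian Inequalities.** We write $\xi,\xi'$ for independent standard real Gaussian vectors. For $H\ge0$, $s>0$ and $r>1$, Hölder's inequality applied to the likelihood ratio gives

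$$\mathbb E H(x+s\xi)\le \exp\!\Big(\frac{\|x-x_0\|^2}{2(r-1)s^2}\Big)\big(\mathbb E H(x_0+s\xi)^r\big)^{1/r}.\tag{1}$$

We also use Borell's reverse hypercontractivity [7, 8]. Let $\xi,\xi_1$ be jointly Gaussian standard vectors with cross-covariance $cI$, where $0\le c\le1/2$. For $F_1,F_2\ge0$,

$$\mathbb E F_1(\xi)F_2(\xi_1)\ge\big(\mathbb E\sqrt{F_1(\xi)}\big)^2\big(\mathbb E\sqrt{F_2(\xi_1)}\big)^2.\tag{2}$$

## 3 Motivating Example

**Precision.** The tanh-GELU function $g$ satisfies $g(t)-g(-t)-t=0$. Consider a network that evaluates this expression and then doubles the result $L$ times.

A zonotope gives the two GELU units separate error symbols. Since $g''(0)\ne0$, each has width $\Omega(r^2)$ on $[-r,r]$ for small $r$. The output bound is therefore $\Omega(2^Lr^2)$, however many generators are kept. A complex forward pass computes zero exactly. The only danger it sees is a GELU input with a large imaginary part, and the doubling layers do not affect that input.

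**Scalability.** Let $f(x)=\cos\langle w,x\rangle$. Averaging over real noise $\sigma\xi$ multiplies $f$ by $e^{-\sigma^2\|w\|^2/2}$. Averaging over imaginary noise $i\sigma\xi'$ multiplies it by the reciprocal. Thus $f$ is exactly the Gaussian smoothing of the bounded function $y\mapsto\mathbb Ef(y+i\sigma\xi')$, in every dimension.

Now let $f(x)=\tanh\langle w,x\rangle$ with $\|w\|=1$. Its Taylor series at zero diverges once $|\langle w,x\rangle|>\pi/2$. Yet small imaginary noise rarely approaches a pole, whatever the real part of the input. The smoothing identity should therefore hold approximately on sets far larger than the region of convergence. We must prove this when the poles are hidden inside a deep composition.

## 4 The HoloGpt Approach

Algorithm 1 calls one search routine twice. The first call looks for an input at which complex noise is unsafe. The second maximizes a smoothed function that agrees with the network whenever no such input exists.

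> **Algorithm 1: HoloGpt**
>
> **Input:** guarded network $f$ with parameters $L,\Lambda$; set $X$; $\sigma>0$; $\eta,\delta\in(0,1/2]$.
>
> 1. $K\leftarrow L\lceil\log_2\Lambda\rceil$ and $p_0\leftarrow\eta/(6400K)$.
> 2. $(\cdot,\hat Q)\leftarrow\mathsf{Search}(\mathsf{Flag},\sigma/2,1/16,\delta/2)$. (§4.3, §4.4)
> 3. If $\hat Q>1/4$, return UNSTABLE.
> 4. $(\hat x,\cdot)\leftarrow\mathsf{Search}(\mathsf{Value},\sigma,\eta/12,\delta/2)$. (§4.2, §4.3)
> 5. Return $\hat x$.

### 4.1 Guarded Networks

Write $f=\Phi_L\circ\cdots\circ\Phi_1$, with states $h_0(z)=z$ and $h_\ell=\Phi_\ell(h_{\ell-1})$. We assume that $f$ is continuous and real on real inputs.

**Definition 1 (Guarded network).** *Guards* are continuous plurisubharmonic functions $G_0,\dots,G_L$ on the complex state spaces, with $G_0$ convex and $G_L=|\cdot|$. We require the following for some $\Lambda\ge2$ and every $\ell\ge1$. If $G_j(h_j(z))\le2$ for all $j<\ell$, then $\Phi_\ell$ is holomorphic near $h_{\ell-1}(z)$ and $G_\ell(h_\ell(z))\le\Lambda$.

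For $\kappa\in\{1,2\}$, an input $z$ is *$\kappa$-stable* if $G_\ell(h_\ell(z))\le\kappa$ for all $\ell$. One forward pass decides this, stopping at the first violation.

**Lemma 1 (GPT-2 is guarded).** Let $\mu$ be a logit margin of a GPT-2 model with $D$ blocks and LayerNorm constant $\tau>0$. For any $B>0$, the function $f=\tanh(\mu/2)$ is guarded with $L=4D+3$ and $G_0(z)=\|z-x_0\|/B$. The bound $\Lambda$ is polynomial in the model size, the largest weight, $\|x_0\|$, $B$ and $1/\tau$.

*Proof sketch.* The guards limit the imaginary parts of attention scores, GELU inputs and LayerNorm inputs. The full proof is in Appendix A.1. ∎

Let $\zeta=\sigma(\xi+i\xi')$. Let $t$ be independent of $\zeta$ and uniform by area on the annulus $A=\{t\in\mathbb C:1\le|t|\le2\}$. Given $t$, the vector $t\zeta$ has the law of $|t|\zeta$.

**Definition 2 (Tolerance).** For real $x$, let
$$p(x)=\Pr[\,x+t\zeta\text{ is not 1-stable}\,].$$
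The network is *tolerant* at level $\sigma$ on $X$ if $p(x)\le p_0^2/100$ for every $x\in X$, with $p_0$ as in Algorithm 1.

The noise has level $\sigma$ in each coordinate, so its norm is about $\sigma\sqrt n$. We ask for stability only at most noisy points.

**Theorem 1 (Complete verification).** Let $\rho=\max\{1,R/\sigma\}$.

- **(a) Soundness.** For every guarded network, with probability at least $1-\delta$, Algorithm 1 either returns UNSTABLE or returns $\hat x\in X$ with $f(\hat x)\ge\max_Xf-\eta$.
- **(b) Completeness.** If the network is tolerant at level $\sigma$ on $X$, the algorithm returns UNSTABLE with probability at most $\delta$.
- **(c) Cost.** The number of forward passes and projections is at most
$$n\,(L\log\Lambda)^2\log^2(1/\delta)\cdot2^{O(\rho^4\eta^{-2}\log(1/\eta))}.$$
The memory is that of one complex forward pass plus $O(n)$ numbers.

The proof occupies §4.2–§4.5. If $\sigma$ is unknown, one can try $R,R/2,R/4,\dots$ with summable error probabilities.

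### 4.2 Self-Smoothing Transform

Stability at most points does not obviously exclude a singularity between them. The next lemma excludes it at a cost linear in depth. Its proof adapts Domar's argument for subharmonic functions [9].

**Lemma 2 (From points to discs).** Fix $x,v\in\mathbb C^n$. Suppose $x+tv$ is 1-stable for every $t\in A$ outside a set $E$ of area at most $3\pi/(400K)$. Then $x+tv$ is 2-stable for every $|t|\le1$.

*Proof.* The set $\{t:G_0(x+tv)\le1\}$ is closed and convex. If it missed a point with $|t|\le3/2$, it would miss a half-plane containing a disc of radius $1/4$ inside $A$. That disc has area $\pi/16$, more than $E$. Hence $G_0\le1$ for $|t|\le3/2$.

Cut $\{1\le|t|\le3/2\}$ into $2K$ concentric rings of width $w=1/(4K)$. Call a ring *light* if it meets $E$ in area at most $\pi w^2/8$. Fewer than $K$ rings are not light, because $K\pi w^2/8>3\pi/(400K)$. Choose $K$ light rings with middle radii $r_1>\dots>r_K>1$, and set $r_0=3/2$. The $j$th chosen ring lies in $\{|t|\le r_{j-1}\}$.

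Put $k=\lceil\log_2\Lambda\rceil$. We show by induction that guards $0,\dots,\ell$ are at most 2 on $\{|t|\le r_{\ell k}\}$. Assume this for $\ell-1$. Then
$$u(t)=\max\{0,\;G_\ell(h_\ell(x+tv))-1\}$$
is subharmonic near the disc $\{|t|\le r_{(\ell-1)k}\}$. On this disc it is at most $\Lambda$, and it vanishes at points of $A\setminus E$.

Let $M_j$ be its maximum on $\{|t|\le r_j\}$. For $j>(\ell-1)k$, this maximum is attained at a point with $|t|=r_j$. The disc of radius $w/2$ about that point lies in the $j$th ring, so $E$ covers at most half of it. The sub-mean inequality gives $M_j\le M_{j-1}/2$. Therefore $M_{\ell k}\le2^{-k}\Lambda\le1$, which completes the induction. Taking $\ell=L$ proves the lemma. ∎

Set $\tilde f(z)=\operatorname{Re}f(z)$ if $z$ is 2-stable, and $\tilde f(z)=0$ otherwise. For real $y$, define the randomized oracle
$$\mathsf{Value}(y)=\tfrac12\tilde f(y+i\sigma\xi')\in[-1,1].$$

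**Theorem 2 (Self-smoothing).** If $x$ is real and $p(x)<1/(400K)$, then
$$\big|f(x)-2\,\mathbb E\,\mathsf{Value}(x+\sigma\xi)\big|\le1600K\,p(x).$$

*Proof.* Call $\zeta$ *good* if $x+t\zeta$ is 2-stable for all $|t|\le1$. The annulus has area $3\pi$. By Markov's inequality and Lemma 2, $\zeta$ fails to be good with probability at most $400Kp(x)<1$. In particular, $x$ is 2-stable and $|f(x)|\le2$.

Rotation invariance gives
$$2\,\mathbb E\,\mathsf{Value}(x+\sigma\xi)=\mathbb E\tilde f(x+\zeta)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\tilde f(x+e^{i\theta}\zeta)\,d\theta.$$
For good $\zeta$, the map $t\mapsto f(x+t\zeta)$ is holomorphic near the closed unit disc, so the circle average equals $f(x)$. For other $\zeta$, the average differs from $f(x)$ by at most 4. ∎

### 4.3 Global Search

We now maximize the Gaussian smoothing of an arbitrary bounded oracle. The search follows gradients computed at noisy copies of $x_0$. With a probability that does not depend on $n$, such a gradient points toward the global maximizer.

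**Lemma 3 (Search).** Let $\mathsf O$ be a randomized oracle with values in $[-1,1]$, and let $\varphi(x)=\mathbb E\,\mathsf O(x+s\xi)$. Put $\varrho=\max\{1,R/s\}$, and let $\varepsilon,\delta\in(0,1/2]$. There is a routine $\mathsf{Search}(\mathsf O,s,\varepsilon,\delta)$ returning $\hat x\in X$ and $\hat\varphi$ such that, with probability at least $1-\delta$,
$$\varphi(\hat x)\ge\max_X\varphi-3\varepsilon,\qquad \max_X\varphi-2\varepsilon\le\hat\varphi\le\max_X\varphi+\varepsilon.$$
It stores $O(n)$ numbers and makes $n\log^2(1/\delta)\,2^{O(\varrho^4\varepsilon^{-2}\log(1/\varepsilon))}$ oracle calls and projections.

*Proof.* Translate and rescale so that $x_0=0$ and $s=1$. Let $\psi(y)=\mathbb E\,\mathsf O(y+\xi/\sqrt2)$. Then
$$\varphi(x)=\mathbb E\psi(x+\xi/\sqrt2),\qquad \nabla\psi(y)=\sqrt2\,\mathbb E\big[\xi\,\mathsf O(y+\xi/\sqrt2)\big],\qquad\|\nabla\psi\|\le2.$$
Estimate $\nabla\psi(y)$ by averaging $J=\lceil64n\varrho^2/\varepsilon^2\rceil$ samples and projecting onto the ball of radius 2. The mean squared error is at most $2n/J$. Hence the error is at most $\varepsilon/(4\varrho)$ with probability at least $1/2$.

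*The walk.* Start from $x^0=0$ and take $k=\lfloor64\varrho^2/\varepsilon^2\rfloor+1$ steps. At step $j$, draw a fresh $y\sim N(0,I/2)$, compute an estimate $v^j$ of $\nabla\psi(y)$, and set
$$x^{j+1}=\operatorname{Proj}_X\big(x^j+\tfrac{\varepsilon}{16}v^j\big).$$

Fix a maximizer $x^*$ of $\varphi$ on $X$. Call step $j$ *useful* if $\langle v^j,x^*-x^j\rangle\ge\varepsilon/4$. A useful step satisfies
$$\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-\frac{\varepsilon^2}{32}+\frac{\varepsilon^2}{64}.\tag{3}$$
Since $\|x^*\|\le\varrho$, the $k$ steps cannot all be useful.

*Probability of a useful step.* Suppose all earlier steps were useful and $\varphi(x^j)<\varphi(x^*)-\varepsilon$. Put $w=x^*-x^j$, so $\|w\|\le\varrho$ by (3). The mean value theorem gives a point $a\in X$ with $\langle\nabla\varphi(a),w\rangle>\varepsilon$.

For $y\sim N(a,I/2)$, the variable $\langle\nabla\psi(y),w\rangle$ has mean greater than $\varepsilon$ and is at most $2\varrho$. It is therefore at least $\varepsilon/2$ with probability at least $\varepsilon/(4\varrho)$. By (1) with $r=2$, the same event has probability at least $(\varepsilon/4\varrho)^2e^{-2\varrho^2}$ under $N(0,I/2)$. Allowing for the estimation error, step $j$ is useful with conditional probability at least
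$$\beta=\tfrac12(\varepsilon/4\varrho)^2e^{-2\varrho^2}.$$

*Repetition.* Until the walk visits an $\varepsilon$-optimal point, it can thus extend its run of useful steps with probability at least $\beta$. No run has length $k$. Hence the walk visits an $\varepsilon$-optimal point with probability at least $\beta^k$.

Run $\lceil\beta^{-k}\ln(2/\delta)\rceil$ independent walks. Estimate $\varphi$ at every visited point to within $\varepsilon$, using Hoeffding's inequality with total failure probability $\delta/2$. Return the point with the largest estimate, together with that estimate. The stated inequalities follow. The cost follows from
$$\ln\beta^{-k}=O\big(\varrho^2\varepsilon^{-2}(\varrho^2+\ln(1/\varepsilon))\big).$$
Only the current point, the best point and a few accumulators are stored. ∎

### 4.4 Tolerance Check

Theorem 2 needs $p(x)$ to be of order $\eta/K$ throughout $X$. Maximizing $p$ to that accuracy with Lemma 3 would put $K^2$ in the exponent. We avoid this by first amplifying rare failures into a constant gap.

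Let $m=\lceil8/p_0^2\rceil$. For real $y$, the oracle $\mathsf{Flag}(y)$ runs $m$ independent trials. Each trial draws $t,\xi,\xi'$ and tests whether
$$y+\sigma\sqrt{|t|^2-\tfrac14}\;\xi+i\sigma|t|\xi'$$
is 1-stable. The oracle returns 1 if any trial fails, and 0 otherwise. Define $Q(x)=\mathbb E\,\mathsf{Flag}(x+\sigma\xi_0/2)$ for an independent standard Gaussian $\xi_0$.

**Lemma 4 (Amplification).** If $p(x)\le p_0^2/100$, then $Q(x)\le0.09$. If $p(x)\ge p_0$, then $Q(x)\ge1/2$.

*Proof.* Each tested point has the marginal law of $x+t\zeta$. Hence $Q(x)\le mp(x)$, and $m\le9/p_0^2$ gives the first claim.

For the second, let $\pi(\xi_0)$ be the conditional failure probability of one trial, and let $\mathcal B=\{\pi<p_0^2/4\}$. Fix $t$. The total real noise in a trial is $\sigma|t|\xi_1$, where $\xi_1$ is standard Gaussian and has correlation $1/(2|t|)\le1/2$ with $\xi_0$.

Apply (2) with $F_1=\mathbf 1_{\mathcal B}$ and with $F_2(\xi_1)$ the failure probability over the imaginary noise. Since $0\le F_2\le1$, we have $\sqrt{F_2}\ge F_2$. Averaging over $t$ and using Jensen's inequality gives
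$$\Pr(\mathcal B)\,p_0^2/4\;\ge\;\mathbb E[\mathbf 1_{\mathcal B}\,\pi]\;\ge\;\Pr(\mathcal B)^2p(x)^2\;\ge\;\Pr(\mathcal B)^2p_0^2.$$
Thus $\Pr(\mathcal B)\le1/4$. Outside $\mathcal B$, some trial fails with probability at least $1-e^{-2}$. Therefore $Q(x)\ge\frac34(1-e^{-2})>\frac12$. ∎

### 4.5 Complexity

*Proof of Theorem 1.* With probability at least $1-\delta$, both searches satisfy Lemma 3. Assume they do.

If the network is tolerant, Lemma 4 gives $\hat Q\le0.09+1/16<1/4$. This proves (b).

If some $x\in X$ has $p(x)\ge p_0$, then $\hat Q\ge1/2-1/8>1/4$ and the algorithm returns UNSTABLE. Otherwise, put $\varphi(x)=\mathbb E\,\mathsf{Value}(x+\sigma\xi)$. Theorem 2 gives $|f-2\varphi|\le\eta/4$ on $X$. The second search gives $2\varphi(\hat x)\ge2\max_X\varphi-\eta/2$. Hence $f(\hat x)\ge\max_Xf-\eta$, which proves (a).

Both searches have $\varrho\le2\rho$. A call to $\mathsf{Value}$ uses one forward pass. A call to $\mathsf{Flag}$ uses $O(K^2/\eta^2)$ passes, run one after another. Lemma 3 now gives (c). ∎

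## 5 Evaluation

We evaluate the guarantee through three theoretical questions. The lower bounds concern ordinary algorithms with weights rounded to polynomially many bits.

### 5.1 RQ1: Can the Exponent Be Reduced?

The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $2^{c\nu}$ [10].

**Theorem 3 (Optimal powers).** Assume randomized ETH, and fix $\gamma\in(0,1)$. Consider tolerant networks with one hidden GELU layer on $X=[-1,1]^n$.

- **(a)** For some absolute constant $\eta>0$, no bounded-error $\eta$-complete verifier runs in time $\mathrm{poly}(\text{size})\,2^{O(\rho^{4-\gamma})}$.
- **(b)** For $\rho=1$, no bounded-error $\eta$-complete verifier runs in time $\mathrm{poly}(\text{size})\,2^{O(\eta^{-2+\gamma})}$.

*Proof sketch.* A sparse Max-2-SAT objective tolerates noise of level almost $n^{1/4}$, so $n$ is almost $\rho^4$. The full proof is in Appendix A.2. ∎

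Together, Theorems 1 and 3 show that one hidden layer already forces the powers that suffice at every depth.

### 5.2 RQ2: Is Randomness Needed?

Abstract interpretation is deterministic. Matching Theorem 1 deterministically would solve an open derandomization problem tied to circuit lower bounds [11].

**Theorem 4.** Suppose a deterministic polynomial-time algorithm satisfies Theorem 1(a,b) for $\rho=1$ and $\eta=1/2$, on networks with sum and product gates. Then identity testing of arithmetic formulas is in P.

*Proof.* Let $P$ be a formula of size $s$ in $n\le s$ variables, with constants $\pm1$. Take $f=s^{2s}P^2$ as a single stage, with $X=[0,1]^n$, $x_0=0$, $\sigma=\sqrt n$ and $G_0(z)=\|z\|/2^s$. We may take $\log\Lambda=\mathrm{poly}(s)$.

If $P\equiv0$, only the input guard can fail, so the network is tolerant for large $s$. The algorithm then returns a point with value zero.

Otherwise, $P$ has degree at most $s$ and is nonzero somewhere on $\{0,1/s,\dots,1\}^n$. Its coefficients are integers, so $|P|\ge s^{-s}$ there and $\max_Xf\ge1$. The algorithm must return UNSTABLE or a point with value at least $1/2$. These outcomes distinguish the two cases. ∎

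### 5.3 RQ3: Does Tolerance Survive Depth?

For a transformer, $\sigma$ can be bounded through the end-to-end gradients of hidden values. Fix a real input $x$. The *monitored values* are:

- the attention scores, the GELU inputs and the margin;
- the centered coordinates of each LayerNorm input, divided by that LayerNorm's normalizing factor at $x$.

**Theorem 5 (Transformers).** Suppose there are $N$ monitored values. Suppose each has gradient norm at most $\lambda$ wherever all of them are within $1/4$ of their values at $x$. Then
$$p(x)\le4N\exp\!\big(-1/(256\lambda^2\sigma^2)\big)+\Pr[G_0(x+t\zeta)>1].$$

*Proof sketch.* Along complex Brownian motion, every monitored value is a martingale. The full proof is in Appendix A.3. ∎

The last term is negligible for large $B$. If the hypothesis holds throughout $X$, we can take $\sigma=\Omega(1/(\lambda\sqrt{\log(NK/\eta)}))$. Algorithm 1 does not need a bound on $\lambda$.

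The next result establishes tolerance outright for a deep architecture. It uses the residual scaling of GPT-2's initialization, without attention or LayerNorm. For $x\in\mathbb R^d$ and $j=1,\dots,D$, set
$$h_0=x,\qquad a_j=W_jh_{j-1},\qquad h_j=h_{j-1}+D^{-1/2}W_j'\,g(a_j).$$
Let $\mu=\langle w,h_D\rangle$ and $f=\tanh(\mu/2)$. The matrices are $d\times d$, and all weights are independent $N(0,1/d)$.

**Theorem 6 (Random residual networks).** There are absolute constants $c,C>0$ with the following property. Let $N=dD/\eta\ge C$ and $1\le R\le c^2\sqrt d/\ln N$. For each $x_0$, with probability at least $1-1/N$ over the weights, the network is tolerant at level $\sigma=c/\sqrt{\ln N}$ on the entire ball of radius $R$ about $x_0$.

*Proof sketch.* Neuron gradients have bounded moments up to order $d$. Inequality (1) transfers these bounds to all centers at once. The full proof is in Appendix A.4. ∎

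For fixed $R$ and $\eta$, these networks are therefore completely verifiable in time $2^{O(\log^2(dD))}$. By comparison, the usual product of layerwise Lipschitz bounds is $e^{\Theta(\sqrt D)}$.

## 6 Conclusion

We showed that a noise-tolerant analytic network can be verified completely, at any radius, with the memory of inference. The exponential part of the cost depends only on $R/\sigma$ and the accuracy, and its powers are optimal under randomized ETH. It remains to measure $\sigma$ for trained transformers, to extend Theorem 6 to attention, and to account for floating-point rounding.

## References

1. G. Singh, T. Gehr, M. Mirman, M. Püschel, M. Vechev. Fast and effective robustness certification. NeurIPS, 2018.
2. Z. Shi, H. Zhang, K.-W. Chang, M. Huang, C.-J. Hsieh. Robustness verification for transformers. ICLR, 2020.
3. G. Bonaert, D. Dimitrov, M. Baader, M. Vechev. Fast and precise certification of transformers. PLDI, 2021.
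4. H. Duong, T. Le, T. Nguyen. ZonoGpt: Towards an abstract domain for verifying large GPT models. arXiv:2609.34457, 2026.
5. R. Bunel et al. Branch and bound for piecewise linear neural network verification. JMLR, 2020.
6. J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
7. C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
8. E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. GAFA, 2013.
9. Y. Domar. On the existence of a largest subharmonic minorant of a given function. Ark. Mat., 1957.
10. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
11. V. Kabanets, R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. Comput. Complexity, 2004.
12. I. Dinur. The PCP theorem by gap amplification. JACM, 2007.
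13. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
14. M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. TCS, 1976.
15. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
16. G. Katz et al. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV, 2017.
17. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
18. Y. Alexandr, H. Duan, G. Montúfar. Robustness verification of polynomial neural networks. arXiv:2602.06105, 2026.
19. K. Dvijotham et al. A dual approach to scalable verification of deep networks. UAI, 2018.
20. V. Krsmanovic, T. Ladner, B. Finkbeiner. RAZeR: Representation aware zonotope reduction. arXiv:2611.17479, 2026.
21. M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.
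22. I. Hirschman, D. Widder. *The Convolution Transform.* Princeton, 1955.
23. L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist., 1989.
24. P. Bürgisser, F. Cucker, P. Lairez. Rigid continuation paths II. Structured polynomial systems. arXiv:2010.10997, 2020.
25. A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
26. W. F. de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.
27. V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. STOC, 2019.
28. A. Novikoff. On convergence proofs on perceptrons. Symp. Math. Theory of Automata, 1962.

## A Proofs

### A.1 GPT Guards

*Proof of Lemma 1.* The first stage embeds the input. Each block has four stages:

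1. append the attention scores to the residual stream;
2. add the attention output;
3. append the GELU inputs;
4. add the MLP output.

The last two stages compute $\mu$ and $f$. We describe a guard for each kind of state.

**LayerNorm.** Let $w=a+ib\in\mathbb C^d$ be one token of the stream with its mean subtracted. LayerNorm applies a gain and a bias to $w/\sqrt{\tau+w^\top w/d}$. Guard the stream by the maximum over tokens of
$$\frac{4(2\|b\|^2-\|a\|^2)}{\tau d}=\frac{4\big(\|b\|^2-\operatorname{Re}w^\top w\big)}{\tau d}.$$
This function is plurisubharmonic. If it is at most 2, then
$$\operatorname{Re}(\tau d+w^\top w)\ge\tfrac34\tau d+\tfrac12\|a\|^2\ge\tfrac13\|w\|^2.$$
So the principal square root is holomorphic there, and the normalized vector has norm at most $\sqrt{3d}$.

**Softmax.** Guard the unmasked scores $U$ by $2\|\operatorname{Im}U\|_\infty$. If this is at most 2, each row satisfies $\operatorname{Re}\sum_je^{U_j}\ge\cos(1)\sum_j|e^{U_j}|$. Softmax is therefore holomorphic there, and its entries have absolute sum at most 2.

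**GELU.** Write $g(z)=\frac z2(1+\tanh q(z))$, where $q(z)=\sqrt{2/\pi}\,(z+\kappa z^3)$ and $\kappa=0.044715$. Guard its inputs by their largest absolute imaginary part. For $z=u+iv$ with $|v|\le2$,
$$\operatorname{Re}q(z)=\sqrt{2/\pi}\,u(1+\kappa u^2-3\kappa v^2).$$
This vanishes only at $u=0$, where $|\operatorname{Im}q(z)|<1.32<\pi/2$. So $g$ has no pole on this strip. Also, $|\operatorname{Re}q|$ grows cubically in $|u|$, so $g'$ is bounded on the strip by an absolute constant $C_g$.

**Output.** Guard $\mu$ by $2|\operatorname{Im}\mu|$. If this is at most 2, then $\tanh(\mu/2)$ is holomorphic and has modulus at most 1.

While the earlier guards are at most 2, each residual branch has polynomially bounded output. The stream is the embedded input plus $2D$ such outputs. Every subsequent guard is thus polynomially bounded. ∎

### A.2 Lower Bound

*Proof of Theorem 3.* We use a standard chain of reductions: sparsification [10], the quasi-linear PCP theorem [12], occurrence reduction [13], and the Max-2-SAT gadget [14]. Under randomized ETH, it gives a constant $\varepsilon_0>0$ with the following property. For every $\gamma'>0$, no $2^{O(n^{1-\gamma'})}$-time algorithm estimates within $\varepsilon_0$ the largest satisfiable fraction of a 2-CNF formula with $n$ variables, $\Theta(n)$ clauses and $O(1)$ occurrences per variable.

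Let $q$ be the multilinear quadratic polynomial giving the satisfied fraction on $\{\pm1\}^n$. On $X$ it takes values in $[0,1]$, and its maximum is attained at a vertex. Set $\alpha=\gamma/32$ and choose
$$\text{(a)}\quad\theta=1,\ \ \sigma=n^{1/4-\alpha};\qquad\qquad\text{(b)}\quad\theta=n^{-1/2-\alpha},\ \ \sigma=\sqrt n.$$

**The network.** Use $G_0(z)=\|z\|/n^2$. For $e=n^{-10}$ and $|u|=O(n^2)$,
$$u=\frac{g(eu)-g(-eu)}{e},\qquad u^2=\frac{g(eu)+g(-eu)}{\sqrt{2/\pi}\,e^2}+O(n^{-12}).$$
Products are differences of squares. Thus a one-hidden-layer GELU network $f$ with $O(n)$ units satisfies $f=\theta(q/2+o(1))$ uniformly on $\{G_0\le2\}$. Its GELU guard is $o(1)$ on that set. It has $L=2$ and $\Lambda=\mathrm{poly}(n)$.

**Tolerance.** Fix $x\in X$ and $t\in A$. As a polynomial in $\zeta$, the difference $q(x+t\zeta)-q(x)$ has $O(n)$ orthogonal monomials, with coefficients $O(1/n)$. In both cases,
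$$\mathbb E\,\theta^2|q(x+t\zeta)-q(x)|^2=O\big(\theta^2(\sigma^2+\sigma^4)/n\big)=O(n^{-2\alpha}).$$
The standard tail bound for Gaussian polynomials of degree two shows that $\theta|q(x+t\zeta)-q(x)|>1/4$ has probability $e^{-\Omega(n^\alpha)}$. The input guard also fails with exponentially small probability. With $\eta=\theta\varepsilon_0/4$, the network is therefore tolerant for large $n$.

**Running time.** An $\eta$-optimal point estimates $\max_Xq$ within $\varepsilon_0$. In case (a), $\rho=n^{1/4+\alpha}$, so $\rho^{4-\gamma}\le n^{1-\gamma/8}$. In case (b), $\rho=1$ and $\eta^{-2+\gamma}=O(n^{1-\gamma/4})$. Either claimed verifier would contradict randomized ETH. ∎

### A.3 Tolerance from Gradients

*Proof of Theorem 5.* We first check that, when all monitored values are within $1/4$ of their values at $x$, every guard after $G_0$ is at most 1. This is immediate for scores, GELU inputs and the margin.

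For LayerNorm, let $w_0$ be the centered token at $x$, and put $\nu^2=\tau d+\|w_0\|^2$. The centered token $a+ib$ is within $\nu/4$ of $w_0$, so $2\|b\|^2\le\nu^2/8$.

- If $\|w_0\|^2\le\tau d$, this is at most $\tau d/4$.
- Otherwise, $\|a\|\ge(2^{-1/2}-1/4)\nu$, so $\|a\|^2\ge\nu^2/8$.

In both cases the guard is at most 1.

Now run complex Brownian motion from $x$, with standard real and imaginary parts. Stop when a monitored value first moves by $1/4$. Until then, the monitored values are holomorphic. Their real and imaginary parts are martingales with quadratic variation rate at most $\lambda^2$.

Stopping by time $4\sigma^2$ requires one of these $2N$ martingales to move by $1/(4\sqrt2)$. The exponential martingale inequality bounds this probability by $4N\exp(-1/(256\lambda^2\sigma^2))$. Finally, $x+t\zeta$ has the law of the unstopped process at time $|t|^2\sigma^2\le4\sigma^2$. ∎

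### A.4 Random Residual Networks

*Proof of Theorem 6.* Use the guards $\|z-x_0\|/N^3$, $\|\operatorname{Im}a_j\|_\infty$, $2|\operatorname{Im}\mu|$ and $|f|$. Below, $C$ denotes absolute constants that do not depend on $c$.

With probability at least $1-1/(2N)$, all weight matrices and $w$ have norm at most $N^2$. Since $|\operatorname{Im}g|\le2C_g$ on the guarded strip, we may take $\Lambda=\mathrm{poly}(N)$. Then $K=O(D\log N)$, and for large $N$ it suffices to prove $p(x)\le N^{-3}$.

**A globally smooth network.** Choose a smooth odd function $\chi:\mathbb R\to[-2,2]$ with $|\chi'|\le1$ and $\chi(v)=v$ on $[-1,1]$. Replace $g(u+iv)$ by $g(u+i\chi(v))$. This map is $C_g$-Lipschitz and commutes with conjugation.

In the modified network, let $F(u+iv)$ be the imaginary part of a coordinate of some $a_j$, or of $2\mu$. There are at most $N$ such functions, each smooth and odd in $v$. If all are at most 1 in absolute value, the two networks agree and all guards after $G_0$ are at most 1.

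**Gradient moments.** We claim that for every fixed $z$ and $2\le l\le d$,
$$\mathbb E_W\|\nabla_vF(z)\|^l\le C^l.\tag{4}$$

Propagate the tangent vector $\Delta_0=i\xi$. It obeys
$$\Delta_j=\Delta_{j-1}+D^{-1/2}W_j'b_j,\qquad\|b_j\|\le C_g\|W_j\Delta_{j-1}\|,$$
where $W_j'$ is independent of $\Delta_{j-1}$ and $b_j$. Condition on these two vectors and expand $\|\Delta_j\|^2$.

- The cross term is a centered Gaussian with standard deviation at most $2\|\Delta_{j-1}\|\|b_j\|/\sqrt{dD}$.
- The quadratic term has $L^l$ norm at most $C\|b_j\|^2/D$.

For a standard normal $Z$, hypercontractivity gives $\|a+bZ\|_{L^l}\le(a^2+lb^2)^{1/2}\le a+lb^2/(2a)$ when $a>0$. Since $l\le d$, the conditional $L^l$ norm of $\|\Delta_j\|^2$ is at most $\|\Delta_{j-1}\|^2+C\|b_j\|^2/D$.

Next integrate over $W_j$, which is independent of $\Delta_{j-1}$. This yields
$$\big\|\,\|\Delta_j\|^2\big\|_{L^l}\le(1+C/D)\,\big\|\,\|\Delta_{j-1}\|^2\big\|_{L^l}.$$
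Hence $\mathbb E(\|\Delta_j\|/\sqrt d)^l\le C^l$ for all $j$.

Up to a factor of 2, the derivative $\langle\nabla_vF,\xi\rangle$ is the inner product of some $\operatorname{Im}\Delta_j$ with an independent $N(0,I/d)$ vector. Its $l$th absolute moment is thus at most $C^l\,\mathbb E|Z|^l$. Integrating first over $\xi$ shows that the same moment equals $\mathbb E|Z|^l\cdot\mathbb E_W\|\nabla_vF\|^l$. This proves (4).

**All centers at once.** Set $k=\lceil5\ln N\rceil$ and $r=\lceil R^2/\sigma^2\rceil+1$. For small $c$, the hypothesis on $R$ gives $kr\le d$. By (4), Markov's inequality and a union bound, with probability at least $1-N^{-4}$ every $F$ satisfies
$$\mathbb E_{t,\zeta}\|\nabla_vF(x_0+t\zeta)\|^{kr}\le C^{kr}.\tag{5}$$
Fix such weights.

Pisier's inequality [15] states that a smooth Lipschitz function $H$ with Gaussian mean zero satisfies $\mathbb E|H(\xi)|^k\le(C\sqrt k)^k\,\mathbb E\|\nabla H(\xi)\|^k$. Oddness in $v$ lets us apply it to the imaginary noise. Then apply (1) to the real noise, followed by Jensen's inequality over the remaining variables. For every $x$ within distance $R$ of $x_0$,
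$$\mathbb E|F(x+t\zeta)|^k\le(C\sigma\sqrt k)^k\,e^{1/2}\Big(\mathbb E\|\nabla_vF(x_0+t\zeta)\|^{kr}\Big)^{1/r}\le2(C\sigma\sqrt k)^k.$$
For small $c$, the right side is at most $2e^{-k}\le2N^{-5}$. So some $|F|$ exceeds 1 with probability at most $2N^{-4}$. The input guard fails with probability $O(N^{-5})$ by Markov's inequality. Thus $p(x)\le N^{-3}$ throughout the ball. ∎

## B Related Work

**Complete verification.** ReLU verification is NP-complete [16], and it remains hard after random perturbation of the weights [17]. Complete methods use constraint solving, branch-and-bound [5] or, for polynomial networks, homotopy continuation [18]. Their worst-case cost is exponential in the input dimension or the number of neurons. Dvijotham et al. give a priori guarantees for smooth networks with one hidden layer [19].

**Transformer verification.** Linear bounds and zonotopes [1–4] are deterministic and practical. Recent work improves generator reduction [20] and attention relaxations [21]. None of these works bounds the gap to the true maximum independently of depth. The goal of keeping both precision and depth-independent memory is taken from [4].

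**Smoothing and complex noise.** Randomized smoothing certifies a noise-averaged classifier [6]. Undoing Gaussian smoothing with imaginary noise is the classical inversion of the Weierstrass transform [22], also used in measurement-error statistics [23]. Bürgisser, Cucker and Lairez bound higher derivatives of a black-box polynomial from random complex evaluations, at a cost polynomial in its degree [24]. Theorem 2 allows poles, branch points and degree exponential in depth.

**Approximation schemes.** The closest algorithmic results are additive approximation schemes for quadratic forms and fixed-order tensors [25, 26]. For quadratic forms, their dependence on the Frobenius norm corresponds to our exponent $\rho^4/\eta^2$. Jain, Koehler and Risteski prove related conditional lower bounds for Ising models [27]. The potential argument in (3) is the perceptron argument [28].

**Our approach.** The smoothing identity, Domar's argument, reverse hypercontractivity and the perceptron potential are earlier ideas. The new result is Theorem 1, which extends the approximation-scheme running time from fixed-degree polynomials to analytic networks of arbitrary depth, under a condition that the verifier checks itself.
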